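\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\height}{\mathcal{H}}
\newcommand{\leaves}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{Positivity is Enough to Bound the Contrast\\ of the Subtree Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subtree kernel compares two trees through a weighted count of the subtrees they share. Aza\"is and Ingels studied it on a $2$-classes model of randomly edited trees and gave a lower bound on its contrast when leaves have weight zero. Their proof goes through exact formulas for the kernel and for the contrast. We obtain the same bound, with the same constants, without these formulas. The contrast is an average of nonnegative weights carried by pairs of vertices, and it suffices to keep the pairs made of a vertex and its own copy. We make explicit two conventions on which the original proof also relies, and we show that the statement is false without either of them. Consequences for the size of the training set and for the weight of leaves follow in a few lines.
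\end{abstract}

\section{Introduction}

\subsection{Kernels for tree data}

Trees do not live in a vector space, and a common way to classify them is to supply the learning algorithm with a kernel. The convolution kernels of \citet{haussler} are built by comparing the parts of two objects. For trees, this principle leads to the subset tree kernel of \citet{collins} and to the subtree kernel of \citet{vs}, which is our subject.

Following \citet{bbs}, one can judge a kernel by its contrast, that is, by how much more similar an example is on average to its own class than to the other one. The main theoretical result of \citet[Proposition~2]{ai} is a lower bound on the contrast of the subtree kernel in a stochastic model. It underlies their recommendation to give no weight to leaves. Later work on related questions deals with algorithms \citep{moz} or with learning the weights of subtree patterns \citep{nnm}. We know of no proof of the bound other than the original one.

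\subsection{Rooted trees}\label{ss:trees}

Trees are finite and rooted. They may be all ordered or all unordered, and $\simeq$ stands for the corresponding notion of isomorphism. The subtree $T[z]$ consists of a vertex $z$ of $T$ and its descendants, so two subtrees are either nested or disjoint. We write $\leaves(T)$ for the set of leaves and $\bullet$ for the tree with one vertex. The height $\height(z)$ is the number of edges of a longest downward path from $z$, and the height of a tree is that of its root. For $0\leq k\leq\height(T)$,
\begin{equation}\label{eq:levels}
1\leq\#\{z\in T:\height(z)=k\}\leq\#\leaves(T).
\end{equation}
Indeed, a longest path from the root meets every height, while distinct vertices of equal height have disjoint subtrees, each containing a leaf.

\subsection{Subtree kernel}

Give a weight $w_\theta\geq0$ to each isomorphism class $\theta$ of trees, and let $N_\theta(T)$ be the number of vertices $z$ with $T[z]\simeq\theta$. The subtree kernel is
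\begin{equation}\label{eq:K}
K(S,T)=\sum_\theta w_\theta N_\theta(S)N_\theta(T)=\sum_{\substack{(a,b)\in S\times T\\ S[a]\simeq T[b]}}w_{S[a]}.
\end{equation}
Writing a tree kernel as a sum over pairs of vertices is a classical device \citep{collins}. We call a pair $(a,b)$ with $S[a]\simeq T[b]$ a \emph{match}, of weight $w_{S[a]}$. Thus $K(S,T)$ is the total weight of the matches between $S$ and $T$.

\subsection{Aim of the paper}

This paper has two goals.
\begin{enumerate}
\item We give a short proof of the contrast bound (Proposition~\ref{prop:main}). It needs only \eqref{eq:levels}, \eqref{eq:K} and the definition of the model, and it never determines which subtrees are common to two trees of the same class. We then derive a sufficient size of the training set (Corollary~\ref{cor:size}) and the optimality of a zero weight on leaves (Proposition~\ref{prop:leaves}).
\item We settle how the hypotheses must be read. Taken literally, those printed by \citet{ai} do not imply the bound (Proposition~\ref{prop:counter}). We therefore state the model in the form in which their proof uses it, as explained in Remark~\ref{rem:model}.
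\end{enumerate}
Section~\ref{s:concl} compares the two proofs and records some extensions. The counterexamples are checked in Appendix~\ref{app:counter}, on which nothing else depends.

\section{Theoretical study}

\subsection{Two templates and their edits}

The model is due to \citet[Section~2]{ai}. Fix two trees $T_0$ and $T_1$ of height $H\geq1$, the \emph{templates}, and a tree $\tau_k$ of height $k$ for each $0\leq k\leq H$. For $u\in T_i$, the edited tree $T_i^u$ is obtained by substituting for $T_i[u]$ a copy of $\tau_{\height(u)}$, the \emph{graft}. The vertices outside the graft are identified with those of $T_i\setminus T_i[u]$, and they keep their heights. Since $\tau_0=\bullet$, editing a leaf changes nothing. We assume the following.
\begin{enumerate}
\item[(C1)] Within each template, distinct non-leaf vertices have non-isomorphic subtrees.
\item[(C2)] Edits of different templates resemble each other only through their grafts: any match of non-leaf vertices between $T_0^u$ and $T_1^v$ has both ends in the grafts.
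\item[(C3)] The weight of a tree is a function of its height.
\end{enumerate}
Leaves have weight $w_\bullet=0$ in the kernel $K$. Condition (C2) then gives
\begin{equation}\label{eq:cross}
K(T_0^u,T_1^v)=K(\tau_{\height(u)},\tau_{\height(v)}).
\end{equation}

\begin{remark}\label{rem:model}
Condition (C1) is the first condition of \citet{ai}. The formula in their third condition excludes only the non-leaf matches with both ends outside the grafts. However, they explain this condition in words as (C2), and their Appendix~A uses it as \eqref{eq:cross}, which is equivalent to (C2) when all non-leaf weights are positive. They also assume that the templates share no non-leaf subtree and contain no $\tau_k$ with $k>0$. Both properties follow from (C2) on taking $u$ or $v$ to be a leaf.

Condition (C3) covers the exponential weights that they present as the usual choice, but it is not among their listed hypotheses. It enters their formula for $K(T_i^u,T_i^u)$, in which the ancestors of $u$ have the same weights before and after the edit. More general weights are treated in Subsection~\ref{ss:ext}.
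\end{remark}

\subsection{The stochastic model}

For $\rho\in[0,H]$, let $P_\rho$ be the binomial law with parameters $H$ and $\rho/H$, and set $G_\rho(h)=\sum_{k\leq h}P_\rho(k)$. A random tree of class $i$ is $T_i^u$, where the height of $u$ is drawn from $P_\rho$ and $u$ is then uniform among the vertices of $T_i$ of that height. We only consider vertices that can be drawn, which is no restriction if $0<\rho<H$. When $\rho\geq H/2$, we have $\rho/H\geq1-\rho/H$, whence
\begin{equation}\label{eq:binom}
P_\rho(k)\geq P_\rho(0)=(1-\rho/H)^H,\qquad 0\leq k\leq H.
\end{equation}

\subsection{Guarantees on the contrast}

The contrast at $x\in T_i$ is
\[
\Delta_x^i=\E_{u,v}\left[K(T_i^x,T_i^u)-K(T_i^x,T_{1-i}^v)\right],
\]
where $u\in T_i$ and $v\in T_{1-i}$ are drawn as above. We keep the original notation
\[
K_{i,h}=\max_{y\in T_i,\ \height(y)=h}K(T_i[y],T_i[y]),
\qquad
C_{i,h}=\frac{K(T_i,T_i)-K_{i,h}}{\#\leaves(T_i)}.
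\]

\begin{proposition}[Aza\"is and Ingels]\label{prop:main}
When $w_{T_i}>0$, the contrast $\Delta_x^i$ is zero if $x$ is the root of $T_i$ and positive otherwise. When $\rho\geq H/2$ and $0\leq h<H$, the bound
\begin{equation}\label{eq:main}
\Delta_x^i\geq P_\rho(0)\,C_{i,h}
\end{equation}
holds whenever $\height(x)\leq h$, an event of probability $G_\rho(h)$.
\end{proposition}

\begin{proof}
Write $T=T_i$ and $L=\#\leaves(T)$, and let $W(A)=\sum_{z\in A}w_{T[z]}$ for $A\subseteq T$. By \eqref{eq:cross}, and because $\height(u)$ and $\height(v)$ have the same law,
\[
\Delta_x^i=\E_u[R(u)],\qquad\text{where}\quad R(u)=K(T^x,T^u)-K(\tau_{\height(x)},\tau_{\height(u)}).
\]
By \eqref{eq:K}, $R(u)$ is the total weight of the matches between $T^x$ and $T^u$ that have an end outside the grafts. We may therefore discard any values of $u$ and any matches to get a lower bound.

Keep the value $u=x$, whose probability is at least $P_\rho(\height(x))/L$ by \eqref{eq:levels}. Every vertex outside the graft then matches itself, and by (C3) it has the same weight as in $T$. Hence
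\begin{equation}\label{eq:diag}
\Delta_x^i\geq\frac{P_\rho(\height(x))}{L}\,\big(W(T)-W(T[x])\big).
\end{equation}
If $x$ is not the root, the last factor is at least $w_T$. If $x$ is the root, then $T^x=\tau_H$ is also an edit of $T_{1-i}$, so $R=0$ by \eqref{eq:cross}. This proves the first assertion.

Now let $\rho\geq H/2$ and $\height(x)\leq h$, and let $y$ be a vertex of height $h$ that achieves $K_{i,h}$. By (C1), the only non-leaf matches of $T$ with itself are the pairs $(z,z)$, so
\[
C_{i,h}=\big(W(T)-W(T[y])\big)/L.
\]
If $W(T[x])\leq W(T[y])$, then \eqref{eq:diag} and \eqref{eq:binom} give \eqref{eq:main}.

Otherwise $x$ is not a leaf and $x\notin T[y]$. As $\height(x)\leq\height(y)$, the subtrees $T[x]$ and $T[y]$ are disjoint. Keep in addition the event that $u$ is a leaf. On this event $u\neq x$, $T^u=T$, and every vertex of $T[y]$ matches itself, which adds $P_\rho(0)W(T[y])$ to the right-hand side of \eqref{eq:diag}. At each height up to $h$, the tree $T[y]$ has at least one vertex and $T[x]$ has at most $L$, so $W(T[y])\geq W(T[x])/L$. With \eqref{eq:binom}, the two contributions add up to at least $P_\rho(0)W(T)/L\geq P_\rho(0)C_{i,h}$.
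\end{proof}

The \emph{mean classifier} of \citet{bbs} assigns a new tree to the class whose training examples have the larger average kernel value with it. Their argument turns \eqref{eq:main} into a sample size. Let $M$ be the largest value of $K$ on a pair of edited trees.

\begin{corollary}\label{cor:size}
Assume $w_{T_0}>0$, $H/2\leq\rho<H$, $0\leq h<H$ and $0<\delta<1$, and set $\gamma=P_\rho(0)\min_iC_{i,h}>0$. Train the mean classifier on independent trees, $m$ of each class, where
\[
m\geq\frac{2M^2}{\gamma^2}\log\frac1\delta .
\]
With probability at least $1-\delta$, its error is at most $1-G_\rho(h)+\delta$.
\end{corollary}

\begin{proof}
We follow \citet[Theorem~1]{bbs}. By the inequality of \citet{hoeffding}, a sum of $n$ independent variables, each confined to an interval of length $b$, falls $t$ or more below its mean with probability at most $\exp(-2t^2/(nb^2))$. Fix $x\in T_i$ with $\height(x)\leq h$. The empirical version of $\Delta_x^i$ is such a sum, with $n=2m$, $b=M/m$ and mean at least $\gamma$. So $T_i^x$ is misclassified with probability at most $\exp(-m\gamma^2/M^2)\leq\delta^2$. By Markov's inequality, the total mass of the misclassified examples with $\height(x)\leq h$ exceeds $\delta$ with probability at most $\delta$. The other examples have mass $1-G_\rho(h)$.
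\end{proof}

\begin{remark}
We do not claim the sample size printed in Corollary~3 of \citet{ai}. It is derived with $\max_iK(T_i,T_i)$ in place of $M$ and with $He^{-\rho}$ in place of $P_\rho(0)$. The first quantity need not bound the kernel when the grafts are large, and $P_\rho(0)\leq e^{-\rho}$.
\end{remark}

\subsection{Weight of leaves}

Let $K^+$ be the kernel obtained from $K$ by giving leaves a weight $w_\bullet>0$, and let $\Delta_x^{+,i}$ be its contrast. Set $D_i=\E_{u,v}[\#\leaves(T_i^u)-\#\leaves(T_{1-i}^v)]$, so that $D_1=-D_0$. The \emph{ideal} mean classifier uses expectations instead of training averages.

\begin{proposition}\label{prop:leaves}
For every $x\in T_i$,
\begin{equation}\label{eq:plus}
\Delta_x^{+,i}=\Delta_x^i+w_\bullet\,\#\leaves(T_i^x)\,D_i.
\end{equation}
If $w_{T_0}>0$ and the classes are equally likely, the ideal mean classifier built on $K$ has error $P_\rho(H)/2$. No classifier, and in particular none built on $K^+$, has a smaller error.
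\end{proposition}

\begin{proof}
Any two leaves match, so $K^+(S,T)=K(S,T)+w_\bullet\#\leaves(S)\#\leaves(T)$. Taking expectations gives \eqref{eq:plus}. In each class, the root is edited with probability $P_\rho(H)$ and the outcome is the same tree $\tau_H$. This event contributes $P_\rho(H)/2$ to the error of every classifier. Outside it, $\Delta_x^i>0$ by Proposition~\ref{prop:main}, so the ideal mean classifier built on $K$ is correct.
\end{proof}

Identity \eqref{eq:plus} and its proof are those of \citet[Proposition~4]{ai}, where $T_i[x]$ is printed for $T_i^x$. If $D_0=0$, the weight of leaves has no effect on the contrast. Otherwise it lowers every contrast in one of the two classes, and makes them all negative once it is large enough.

\subsection{Necessity of the conventions}

Neither of the two conventions of Remark~\ref{rem:model} can be dropped.

\begin{proposition}\label{prop:counter}
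Both assertions of Proposition~\ref{prop:main} can fail, with $H=3$ and $\rho=2$, in each of the following situations.
\begin{enumerate}
\item[(a)] Conditions (C1) and (C2) hold, but the weights are arbitrary with $w_\bullet=0$.
\item[(b)] Conditions (C1) and (C3) hold, no non-leaf match between $T_0^u$ and $T_1^v$ has both ends outside the grafts, and no $\tau_k$ with $k>0$ is a subtree of a template.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

\section{Concluding remarks}\label{s:concl}

\subsection{Comparison with the original proof}

The proof of \citet[Appendix~A]{ai} has three stages. A first lemma describes the subtrees common to $T_i^u$ and $T_i^v$ in terms of the ancestors and descendants of $u$ and $v$, and computes the kernel separately for $u=v$ and $u\neq v$. A second lemma averages this formula and expresses the contrast as a difference. Finally, the difference is rearranged into a sum of nonnegative terms, of which one is kept.

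We owe to that proof the cancellation of the grafts in expectation, the choice of the term $u=x$, and the estimate of its probability. The simplification is that \eqref{eq:K} makes all terms nonnegative from the start. The description of the common subtrees, the two exact formulas and the rearrangement are then unnecessary. This also avoids a defect of the formula for the kernel, which removes the ancestors of an edited leaf although such an edit leaves the tree intact.

The original argument stops at \eqref{eq:diag} and concludes as if $K(T_i[x],T_i[x])\leq K_{i,h}$ whenever $\height(x)\leq h$. The last paragraph of our proof supplies the missing case, which does occur. Attach to a root a path of height $3$ and a vertex whose three children carry $2$, $3$ and $4$ leaves. With unit weights on non-leaf trees, this template has $K_{i,2}=4$ and $K_{i,3}=3$.

\subsection{Other laws and other weights}\label{ss:ext}

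The binomial law plays a role only through \eqref{eq:binom}, so it can be replaced by any law $P$ with $P(k)\geq P(0)$ for $k\leq h$. The maximality of $y$ is not used either, so \eqref{eq:main} remains true with a minimum in the definition of $K_{i,h}$.

For arbitrary nonnegative weights with $w_\bullet=0$, the first two paragraphs of the proof show that the contrast vanishes at the root and that
\[
\Delta_x^i\geq\frac{P_\rho(\height(x))}{\#\leaves(T_i)}\sum_{z\in T_i\setminus T_i[x]}w_{T_i^x[z]}.
\]
The first assertion of Proposition~\ref{prop:main} thus holds for every weight function that is positive on trees of height $H$. If edits never lower the weight of an ancestor, that is, $w_{T_i^x[z]}\geq w_{T_i[z]}$ for $z\notin T_i[x]$, then \eqref{eq:diag} is unchanged. In that case both assertions hold with $\max_{k\leq h}K_{i,k}$ in place of $K_{i,h}$.

\appendix

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

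Let $[t_1,\dots,t_r]$ be the tree whose root carries the subtrees $t_1,\dots,t_r$. Put $B=[\bullet,\bullet]$ and
\[
T_0=[[[\bullet]]],\qquad T_1=[[B,\bullet],\bullet].
\]
Each template has a single vertex of each positive height, so (C1) holds. Outside the grafts, non-leaf vertices have one child in class $0$ and two children in class $1$, so no match between the classes joins two of them. The values of $P_\rho$ at $0,1,2,3$ are $1/27$, $6/27$, $12/27$, $8/27$. We take $i=0$ and $h=2$.

\paragraph{Situation (a)} Let $\tau_k$ be the complete ternary tree of height $k$. Non-leaf vertices of the grafts have three children, so (C2) holds. Give weight $1$ to $T_0$ and $T_1$, and weight $0$ to all other trees. Then $C_{0,2}=1$. If $x$ is not a leaf, $T_0^x$ has no subtree of positive weight, so $\Delta_x^0=0$. The contrast thus vanishes at vertices other than the root, and \eqref{eq:main} holds with probability at most $P_\rho(0)<G_\rho(2)$.

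\paragraph{Situation (b)} Give weight $1$ to all non-leaf trees. Let $\tau_1=[\bullet,\bullet,\bullet]$, let $\tau_2=[B,\dots,B]$ with $n=13$ copies of $B$, and let $\tau_3=[\tau_2,\tau_2,\tau_2]$. None of these is a subtree of a template, since their roots have at least three children. The edited trees depend only on the height $k$ of the edit, and counting matches gives the following values of $K(S,T_0^u)-K(S,T_1^v)$ for $\height(u)=\height(v)=k$.
\[
\begin{array}{c|cc|cc}
k & T_0^u & T_1^v & S=[\tau_2] & S=\tau_3\\ \hline
0 & T_0 & T_1 & -n & -3n\\
1 & [[\tau_1]] & [[\tau_1,\bullet],\bullet] & 0 & 0\\
2 & [\tau_2] & [\tau_2,\bullet] & 1 & 0\\
3 & \tau_3 & \tau_3 & 0 & 0
\end{array}
\]
Hence $\Delta_x^0=-3n/27\neq0$ at the root, and $\Delta_x^0=(12-n)/27<0$ at the vertex of height $2$. The first assertion fails, and \eqref{eq:main} holds with probability at most $G_\rho(1)<G_\rho(2)$. \qed

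\end{document}
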